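\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\hS{\widehat S}
\def\sd{\mathbin{\triangle}}
\def\supp{\operatorname{supp}}

\title{Debiased inference with linearly many strong signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for one coefficient of a linear model with $n$ observations, $p\ge n$ Gaussian covariates of unknown covariance, and $s$ nonzero nuisance coefficients. S.~Li showed that a debiased estimator can be asymptotically normal when only the weak coefficients are fewer than $\sqrt n/\log p$. That theorem assumes $s\log p\ll n$, the irrepresentable condition, and sparsity in the precision matrix. We dispense with all three assumptions and allow $s$ to be proportional to $n$, or even $n-o(n)$. A coefficient then counts as strong if it exceeds an explicit threshold, which has order $\sqrt{\log p/n}$ when $s\log p\ll n$. For $s\le(1-\delta)n$ and $s\le p^\kappa$, $\kappa<1/2$, we find the minimax length of confidence intervals on both sides of the threshold. For every $\omega>1$, if $p=n^\omega$ and all but $o(\sqrt n/\log p)$ of the nonzero coefficients have magnitude at least one, the sharp sparsity boundary for root-$n$ inference is $s=n/(2\omega-1)$. The general procedure uses exhaustive search. A polynomial-time version covers Li's regime and, more generally, restricts only the number of strong coefficients of comparable size.
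\end{abstract}

\section{Introduction}

\subsection{Background}
Debiasing turns a sparse regression estimator into an approximately normal estimator of one coordinate \cite{ZZ,vdG,JM14}. With unknown design covariance, the standard theory needs $s\log p\ll\sqrt n$. Cai and Guo \cite{CG} showed that this cannot be avoided over all $s$-sparse vectors: for $s\lesssim n/\log p$ and $s\le p^\kappa$, $\kappa<1/2$, the minimax interval length is of order $n^{-1/2}+s\log p/n$.

One escape is information about the precision matrix $\Theta$. If its relevant column is known or very sparse, root-$n$ inference extends to $s\log p\ll n$ \cite{JM18,BZ}, and to dense coefficient vectors of bounded norm \cite{BFZ}. Without such information, Lu \cite{Lu} recently showed that dense vectors force a polynomially slower rate, already when $p/n$ is a constant above one.

The other escape is signal strength. Li \cite{Li} showed that the bound $\sqrt n/\log p$ need only apply to the weak coefficients. Li, Zheng, Zhou and Zhu \cite{HOT} treat approximately sparse weak coefficients. They start from a screened set that contains all strong coefficients, and they assume that $\Theta$ has row sparsity $s_\Theta\ll n/\log p$. They allow $o(\max\{n/\log p,n/s_\Theta\})$ strong coefficients.

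This paper asks how many strong coefficients inference can tolerate when $\Theta$ is unknown and dense and no screened set is supplied. The answer reaches into the regime $s\log(p/s)\gg n$. There Verzelen \cite{Ver} found that prediction and support recovery deteriorate like $\exp\{Cs\log(p/s)/n\}$, with $C$ unspecified. For binary signals and isotropic designs, Reeves, Xu and Zadik \cite{RXZ} found an all-or-nothing transition in recovery. We identify a transition of this kind for confidence intervals, with its exact exponent, in models whose weak coefficients rule out exact recovery.

\subsection{The debiased approach with strong signals}
Let $y=X\beta+\eps$, where the rows of $X\in\mathbb R^{n\times p}$ have covariance $\Sigma=\Theta^{-1}$. The target is $\beta_j$. Put $J=\{1,\dots,p\}\setminus\{j\}$, $S=\supp(\beta)\cap J$ and $s=|S|$.

The estimator of \cite{Li} uses a correction score that is exactly orthogonal to the variables selected by the Lasso. A coefficient is weak there if it is below a large multiple of $\rho_S\sqrt{\log p/n}$. The factor $\rho_S$ is the largest row $\ell_1$-norm of the inverse covariance of the active variables, and $1\lesssim\rho_S\lesssim\sqrt{s+1}$. For unknown $\Theta$, the main theorem of \cite{Li} gives asymptotic normality under Gaussian design, sub-Gaussian errors, the irrepresentable condition, and
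\begin{equation}\label{li}
s\log p\ll n,\qquad \max\{s_-,\|\Theta_{S_+^c,j}\|_0\}\log p\ll\sqrt n .
\end{equation}
Here $s_-$ counts the weak nonzero coefficients and $S_+$ indexes the strong ones.

\subsection{Summary of the results}
For $1\le s<n$ define
\begin{equation}\label{tau}
H_s=\frac{s\log(e^6p/s)}{n-s},\qquad
\tau_s^2=\frac{\log p}{n-s}\cdot\frac{e^{2H_s}-1}{2H_s},
\end{equation}
and let $\tau_0^2=\log p/n$. Both quantities increase with $s$. From now on, $s_-$ is the number of $l\in S$ with $|\beta_l|<C_0\tau_s$, for a large constant $C_0$.

\textbf{(a)} We obtain asymptotic normality when $s_-\log p\ll\sqrt{n-s}$ and $\log p\le c(n-s)$ (Theorem \ref{main}). The asymptotic variance is at most $\sigma^2\Theta_{jj}/(n-s)$. Only the eigenvalues of $\Sigma$ are restricted, finite error variance $\sigma^2$ suffices, and the sample is not split.

\textbf{(b)} A polynomial-time rule gives the same conclusion with threshold of order $\sqrt{\log p/N}$, where $N$ is $n$ minus the number of strong coefficients (Theorem \ref{poly}). It needs $w\log(ep/w)\le cN$, where $w$ is the largest number of strong coefficients within a factor of two of each other. This condition is weaker than the first half of \eqref{li}.

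\textbf{(c)} The threshold $\tau_s$ is sharp up to constants in the range of Theorem \ref{minimax}. If all but $k$ nonzero coefficients exceed $C_0\tau_s$, the minimax length is of order $n^{-1/2}+k\log p/n$. If $C_0$ is replaced by a small constant, it is of order $n^{-1/2}+\sinh H_s$. Theorem \ref{linear} locates the boundary of root-$n$ inference for $s\asymp n$ and every $p=n^\omega$, $\omega>1$.

\subsection{Notations}
For a set $A$, $P_A$ projects onto the span of the columns $X_A$, and $P_A^\perp=I_n-P_A$. We abbreviate $A\cup\{j\}$ by $Aj$, and $\sd$ denotes symmetric difference. The Euclidean norm is $\|\cdot\|$, and $d_\pm=\max(\pm d,0)$. Positive constants $c,C$ may change between lines. They depend only on the quantities declared fixed. Limits are taken as $n\to\infty$ along arbitrary sequences of models with $p\ge n$, so the conclusions are uniform over the stated classes. ``With high probability'' means with probability tending to one.

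\subsection{Organization of the paper}
Section 2 describes the procedure and Section 3 states its properties. Section 4 discusses limitations. Section 5 contains the proofs, which use three technical lemmas from the Appendix.

\section{Debiasing after selecting a large model}

\subsection{The procedure for constructing confidence intervals}
Fix a large tuning constant $a$. For $T\subseteq J$ with $|T|\le n-2$, let
\[
R(T)=\|P_{Tj}^\perp y\|^2,\qquad F_\nu(T)=R(T)+2\nu|T|,\qquad \nu_0=a\log p .
\]
\begin{enumerate}
\item[(i)] (Selection) Choose $\hS\subseteq J$ by one of the rules in Section 2.2.
\item[(ii)] (Correction score) For $A\subseteq J$ let $\mu_A=a\sqrt{(n-|A|)\log p}$ and $r_A=X_j-X_J\gamma^A$, where
\begin{equation}\label{node}
\gamma^A\in\operatorname*{arg\,min}_\gamma\Big\{\tfrac12\|X_j-X_J\gamma\|^2+\mu_A\|\gamma_{J\setminus A}\|_1\Big\}.
\end{equation}
The residual $r_A$ does not depend on the choice of minimizer.
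\item[(iii)] (Interval) Report $\hat\beta_j\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma\hat v$, where
\[
\hat\beta_j=\frac{\langle r_{\hS},y\rangle}{\langle r_{\hS},X_j\rangle},\qquad
\hat v=\frac{\|r_{\hS}\|}{\langle r_{\hS},X_j\rangle},\qquad
\hat\sigma^2=\frac{R(\hS)}{n-|\hS|-1}.
\]
\end{enumerate}
The partially penalized score \eqref{node} is taken from \cite{Li}, and the ratio form of $\hat\beta_j$ appears in \cite{HOT}. We need no bootstrap step. The bootstrap correction of \cite{Li} is zero whenever the initial fit and its refit are both supported on $\hS j$.

\subsection{Two selection rules}
The \emph{exhaustive rule} minimizes $F_{\nu_0}$. Up to the constant $a$, this is the risk inflation criterion \cite{FG}.

The \emph{stepwise rule} starts from $T=\emptyset$ and the least integer $i_0\ge0$ with $2^{i_0}\nu_0\ge\|y\|^2$. It runs through the stages $\nu=2^{i_0}\nu_0,2^{i_0-1}\nu_0,\dots,\nu_0$. At stage $\nu$ it adds or deletes one index at a time, as long as some such move lowers $F_\nu$ by more than $\nu$. We cap each stage at $n$ moves, so the running time is polynomial in $n$, $p$ and $\log(2+\|y\|)$.

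This is a variant of forward--backward selection \cite{TZ}. That unequal magnitudes help sequential decoding is known from \cite{FRG,JB}. Neither rule uses $s$ or $s_-$.

\section{Theoretical properties}

\begin{condition}[Gaussian design]\label{c1}
The rows of $X$ are i.i.d.\ $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed $M>1$.
\end{condition}
\begin{condition}[Errors]\label{c2}
The vector $\eps$ is independent of $X$. For a fixed $\sigma_0>0$, the quantity $\sigma_n=\|\eps\|/\sqrt n$ lies in $[\sigma_0,2]$ with high probability.
\end{condition}
The number 2 fixes the unit of $y$. As in \cite{Li}, the tuning thus uses upper bounds on the noise level and on $M$. Centered i.i.d.\ errors from a fixed law with variance in $(\sigma_0^2,4)$ satisfy Condition \ref{c2}. Both conditions are assumed throughout. We first fix $a$ large in terms of $M$, then $C_0$ large in terms of $M$ and $a$. The constants $c$ in the hypotheses are chosen last.

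\subsection{Preliminary lemmas}
The first lemma shows that inference only requires $\hS$ to be near some deterministic set. That set may be very large.

\begin{lemma}[Inference after approximate selection]\label{inf}
Let $A_0\subseteq J$ and $K\ge0$ be deterministic. Put $N=n-|A_0|$ and $\lam=\sqrt{\log p/N}$, and suppose $(K+1)\log p\le cN$. Let $\hS$ be any random set that satisfies, with high probability,
\begin{equation}\label{sel}
|\hS\sd A_0|\le K,\qquad \|\beta_{J\setminus\hS}\|_1\le K\lam .
\end{equation}
Then there are variables $Z_n\Rightarrow N(0,1)$ such that, with high probability,
\begin{equation}\label{exp}
|\hat\beta_j-\beta_j-\sigma_n\hat vZ_n|\le\frac{CK\log p}{N},\qquad
\frac1{4M}\le N\hat v^2\le4M .
\end{equation}
If moreover $K\log p=o(\sqrt N)$, then
\begin{equation}\label{clt}
\sup_{t\in\mathbb R}\Big|\P\big(\hat\beta_j-\beta_j\le t\hat\sigma\hat v\big)-\Phi(t)\Big|\to0,
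\qquad N\hat v^2\le\Theta_{jj}+o_P(1).
\end{equation}
\end{lemma}

The difficulty is that $r_{\hS}$ depends on $\eps$. In \cite{Li} this is handled by showing that the score approaches a population limit, which is why $\Theta$ must be sparse there. We show instead that changing $h$ elements of $A$ moves $r_A$ by $O(\sqrt{h\log p})$, however dense $\Theta$ is. The dependence then costs no more than the bias does.

\begin{lemma}[Exhaustive rule]\label{bss}
If $(s_-+1)\log p\le c(n-s)$, the exhaustive rule satisfies \eqref{sel} with $A_0=S$ and $K=Cs_-$.
\end{lemma}

The stepwise rule does not need exact sparsity. Order the coordinates in $J$ so that $|\beta_{(1)}|\ge|\beta_{(2)}|\ge\cdots$. Let $S_+$ consist of the indices whose rank $t<n$ satisfies $(n-t)\beta_{(t)}^2>C_0^2\log p$. These are the first $s_+=|S_+|$ indices. Define
\[
w=\sup_{u>0}\#\{l\in S_+:u<|\beta_l|\le2u\},\qquad
k_-=\|\beta_{J\setminus S_+}\|_1\sqrt{\frac{n-s_+}{\log p}} .
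\]

\begin{lemma}[Stepwise rule]\label{step}
Suppose that
\begin{equation}\label{oct}
w\log(ep/w)+(k_-+1)\log p\le c(n-s_+),
\end{equation}
where the first term is zero if $w=0$. Then the stepwise rule satisfies \eqref{sel} with $A_0=S_+$ and $K=Ck_-$.
\end{lemma}

\subsection{Main theorems}
Lemma \ref{inf}, combined with Lemmas \ref{bss} and \ref{step} in turn, gives the next two theorems.

\begin{theorem}[Asymptotic normality up to linear sparsity]\label{main}
Use the exhaustive rule and let $N=n-s$. If $(s_-+1)\log p\le cN$, then \eqref{exp} holds with $K=s_-$. If also $s_-\log p=o(\sqrt N)$, then \eqref{clt} holds.
\end{theorem}

For example, let $p\le Cn$ and $s\le0.99n$. Then $\tau_s\asymp\sqrt{\log p/n}$, and the only requirement is that $o(\sqrt n/\log p)$ nonzero coefficients fall below a constant multiple of $\sqrt{\log p/n}$.

\begin{theorem}[Asymptotic normality in polynomial time]\label{poly}
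Use the stepwise rule and let $N=n-s_+$. Under \eqref{oct}, the bounds \eqref{exp} hold with $K=k_-$. If also $k_-\log p=o(\sqrt N)$, then \eqref{clt} holds.
\end{theorem}

We always have $w\le s$. When $s\log p\ll n$, the quantity $k_-$ is at most a constant times the number of nonzero coefficients below $2C_0\sqrt{\log p/n}$. Theorem \ref{poly} therefore applies in the regime \eqref{li}, and it does so without the irrepresentable condition, the factor $\rho_S$, or the restriction on $\Theta$.

\subsection{When the signals fall below the threshold}
In this subsection $\eps\sim N(0,I_n)$ and $\alpha\in(0,0.1]$ is fixed. Let $\Xi(s,k,\tau)$ be the set of $(\beta,\Sigma)$ that satisfy Condition \ref{c1} and
\[
\|\beta_J\|_0\le s,\qquad \#\{l\in J:0<|\beta_l|<\tau\}\le k .
\]
Following \cite{CG}, let $L^*(s,k,\tau)$ be the infimum of the worst-case expected length, taken over intervals for $\beta_j$ with coverage at least $1-\alpha$ on $\Xi(s,k,\tau)$.

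\begin{theorem}[Minimax length on both sides of the threshold]\label{minimax}
Fix $\delta\in(0,1)$ and $\kappa\in(0,1/2)$. Suppose $1\le s\le\min\{(1-\delta)n,p^\kappa\}$, $0\le k\le s$ and $(k+1)\log p\le cn$. There is a constant $c_0>0$ such that, for all large $n$,
\[
L^*(s,k,\tau)\asymp
\begin{cases}
n^{-1/2}+k\log p/n,&\tau\ge C_0\tau_s,\\
n^{-1/2}+\sinh H_s,&0\le\tau\le c_0\tau_s .
\end{cases}
\]
\end{theorem}

The case $\tau=0$ extends the rate of \cite{CG} from $s\lesssim n/\log p$ to linear sparsity. A lower bound on signal strength that is smaller than $c_0\tau_s$ does not improve that rate at all. If $s\log p\gg n$ and $k\log p\lesssim\sqrt n$, a constant factor in $\tau$ separates root-$n$ intervals from intervals of diverging length. In that regime $\tau_s\gg\sqrt{\log p/n}$, so the restriction on $w$ in \eqref{oct} cannot be dropped by any method.

The last theorem does not require $s\le p^\kappa$.

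\begin{theorem}[The boundary at linear sparsity]\label{linear}
Fix $\omega>1$, $\rho\in(0,1)$ and $\zeta\in\mathbb R$. Let $p=\lceil n^\omega\rceil$, $s=\lfloor\rho n\rfloor$, $k=O(\sqrt n/\log n)$, and
\[
\zeta^*=\frac{(\omega-1)\rho}{1-\rho}-\frac12 .
\]
If $\zeta>\zeta^*$, then $L^*(s,k,n^\zeta)\asymp n^{-1/2}$. If $\zeta<\zeta^*$, then $L^*(s,k,n^\zeta)\ge n^{-1/2+c}$ for large $n$. The latter bound holds even if $k=0$ and $\Sigma=I_p$ is known.
\end{theorem}

Taking $\zeta=0$ gives the boundary $\rho=1/(2\omega-1)$ stated in the abstract.

\section{Discussion}
The assumption $s\log p\ll n$ is not intrinsic to inference with unknown covariance. Each coefficient above $C_0\tau_s$ costs one degree of freedom in our bounds, while the weak coefficients determine the remaining bias.

Three limitations should be noted. First, when many strong coefficients have the same magnitude, we attain the threshold only by exhaustive search. Second, Theorems \ref{main} and \ref{poly} allow $n-s=o(n)$, but we prove optimality only for $s\le(1-\delta)n$. Third, we make no use of a known or sparse $\Theta$. Results that do, such as \cite{BZ,BFZ} and the known-$\Theta$ part of \cite{Li}, can allow more weak coefficients. The constants here are not optimized, and we report no numerical experiments.

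\section{Proofs of main lemmas and theorems}
Write $\phi=4M$. In Sections 5.1--5.3 we condition on a value of $\eps$ with $\sigma_n\in[\sigma_0,2]$. The constants $c_1,C_1$ come from Lemma \ref{geo}. We use the Chernoff bound
\begin{equation}\label{chi}
\P(\chi_f^2\le xf)\le(ex)^{f/2},\qquad x>0 .
\end{equation}

\subsection{Proof of Lemma \ref{inf}}
Let $q=\lfloor c_1N/\log p\rfloor$, so that $q\ge16(K+1)$ for small $c$. Work on the event of Lemma \ref{geo} for $A_0$, and consider any $A\subseteq J$ with $h=|A\sd A_0|\le K$. The optimality conditions of \eqref{node} are
\begin{equation}\label{kkt}
X_A^Tr_A=0,\qquad X_l^Tr_A\in\mu_A\,\partial|\gamma_l^A|\quad(l\in J\setminus A).
\end{equation}

\emph{Step 1: the penalized part of $\gamma^A$ is sparse.}
Comparison with least squares on $A$ gives $\|r_A\|^2\le\|P_A^\perp X_j\|^2\le\phi N$. If $B\subseteq\supp(\gamma^A)\setminus A$ and $|B|\le q$, then \eqref{kkt} and \eqref{g1} give
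\[
|B|\mu_A^2=\|X_B^TP_A^\perp r_A\|^2\le\phi^2N^2 .
\]
Thus $|B|\le2\phi^2N/(a^2\log p)\le q/4$. It follows that $|\supp(\gamma^A)\setminus A|\le q/4$.

So $r_A$ is a combination of at most $q$ columns of $P_A^\perp X$, with coefficient one on column $j$. By \eqref{g1}, $\|r_A\|^2\ge N/\phi$. Also $\langle r_A,X_j\rangle\ge\|r_A\|^2$ by \eqref{kkt}. With $\bar r_A=r_A/\|r_A\|$, we obtain
\[
\sqrt{N/\phi}\le\langle\bar r_A,X_j\rangle\le\|P_A^\perp X_j\|\le\sqrt{\phi N}.
\]
Since $\hat v=1/\langle\bar r_{\hS},X_j\rangle$, this proves the second part of \eqref{exp}.

\emph{Step 2: stability.}
Let $I=A\cap A_0$ and $d=(\gamma^{A_0}-\gamma^A)_{J\setminus I}$. Then $d$ has at most $q$ nonzero entries and $r_A-r_{A_0}=P_I^\perp X_{J\setminus I}d$. Hence
\[
\|r_A-r_{A_0}\|^2=\sum_{l\in J\setminus I}d_lX_l^T(r_A-r_{A_0}).
\]
A term with $l\in A\sd A_0$ is at most $2\mu_{A_0}|d_l|$. By monotonicity of the subdifferential, a term with $l\notin A\cup A_0$ is at most $|\mu_A-\mu_{A_0}||d_l|\le\mu_{A_0}(h/N)|d_l|$. The sum is therefore at most
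\[
\mu_{A_0}(2\sqrt h+h\sqrt q/N)\|d\|\le3\mu_{A_0}\sqrt h\,\|d\| .
\]
By \eqref{g1}, $\|d\|\le\sqrt{\phi/N}\,\|r_A-r_{A_0}\|$. Consequently
\begin{equation}\label{stab}
\|r_A-r_{A_0}\|\le C\sqrt{h\log p},\qquad \|\bar r_A-\bar r_{A_0}\|\le C\sqrt{h\log p/N}.
\end{equation}

\emph{Step 3: the expansion.}
For orthogonal $U$, replacing $X$ by $UX$ preserves its law and replaces $r_A$ by $Ur_A$. So for fixed $A$, the direction of $\bar r_A-\bar r_{A_0}$ is uniform whenever this vector is nonzero. Apply \eqref{levy} and a union bound over the at most $p^h$ sets at each distance $h\ge1$. With high probability, for all the sets $A$ considered,
\[
|\langle\bar r_A-\bar r_{A_0},\eps\rangle|\le C\sqrt{h\log p}\,\|\bar r_A-\bar r_{A_0}\|\le CK\log p/\sqrt N .
\]
The vector $\bar r_{A_0}$ is also uniform on the sphere, so $Z_n=\langle\bar r_{A_0},\eps\rangle/\sigma_n\Rightarrow N(0,1)$. Now
\[
(\hat\beta_j-\beta_j)/\hat v=\sigma_nZ_n+\langle\bar r_{\hS}-\bar r_{A_0},\eps\rangle+\langle\bar r_{\hS},X_{J\setminus\hS}\beta_{J\setminus\hS}\rangle .
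\]
By \eqref{kkt} and \eqref{sel}, the last term is at most $\mu_{\hS}K\lam/\|r_{\hS}\|\le CK\log p/\sqrt N$ in absolute value. This proves \eqref{exp}.

\emph{Step 4: studentization.}
Assume $K\log p=o(\sqrt N)$. By \eqref{g1}, \eqref{g2} and \eqref{sel},
\[
\|P_{\hS j}^\perp y-P_{A_0j}^\perp\eps\|\le\sqrt{\phi N}K\lam+C\sqrt{K\log p}=o(\sqrt N).
\]
The ratio $\|P_{A_0j}^\perp\eps\|^2/\|\eps\|^2$ has the $\mathrm{Beta}(\frac{N-1}2,\frac{n-N+1}2)$ law, and $N\to\infty$. Hence $\hat\sigma/\sigma_n\to1$ in probability, and the first part of \eqref{clt} follows.

\emph{Step 5: the variance bound.}
The vector $z=X\Theta_{\cdot j}/\Theta_{jj}$ is $N(0,I_n/\Theta_{jj})$ and independent of $X_J$, while $X_j-z$ is a function of $X_J$. Let $z'=P_{A_0}^\perp z$. Conditioning on $X_J$ shows that $\|X_J^Tz'\|_\infty\le\mu_{A_0}$ with high probability. It also shows that both $\|z'\|^2$ and $\langle z',X_j\rangle$ equal $N/\Theta_{jj}+O_P(\sqrt N)$.

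By \eqref{kkt}, $r_{A_0}$ is the Euclidean projection of $X_j$ onto $\{r:X_{A_0}^Tr=0,\ \|X_J^Tr\|_\infty\le\mu_{A_0}\}$. This set contains $z'$, so
\[
\langle\bar r_{A_0},X_j\rangle^2\ge2\langle r_{A_0},X_j\rangle-\|r_{A_0}\|^2\ge2\langle z',X_j\rangle-\|z'\|^2=N/\Theta_{jj}+O_P(\sqrt N).
\]
Finally, $\bar r_{\hS}-\bar r_{A_0}$ is orthogonal to $X_{\hS\cap A_0}$. By \eqref{stab} and \eqref{g1}, its inner product with $X_j$ is $O(\sqrt{K\log p})=o(\sqrt N)$. \qed

\subsection{Proof of Lemma \ref{bss}}
Let $N=n-s$, $\lam=\sqrt{\log p/N}$ and $q=\lfloor c_1N/\log p\rfloor\ge16(s_-+1)$. For a candidate $T$, put $m=|S\setminus T|$ and $d=s-|T|$, so that $|T\setminus S|=m-d$. On the event of Lemma \ref{geo} for $S$ we have $R(S)\le8N$. Any minimizer $T$ of $F_{\nu_0}$ then satisfies
\begin{equation}\label{fit}
R(T)\le8N+2\nu_0d,\qquad d\ge-4N/\nu_0\ge-q/4 .
\end{equation}

\emph{Step 1: models far from $S$.}
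We show that with high probability no $T$ with $m>q/4$ satisfies \eqref{fit}. Fix such a $T$ with $d\ge-4N/\nu_0$, and write $H=H_s$. Note that $m\ge2s_-$ and $N\le Cm\log p$.

Gaussian regression gives $P_{Tj}^\perp y=P_{Tj}^\perp(\xi+\eps)$, where $\xi\sim N(0,vI_n)$ is independent of $X_{Tj}$ and
\[
v\ge\|\beta_{S\setminus T}\|^2/M\ge mC_0^2\tau_s^2/(2M).
\]
The projection has rank $f=N+d-1\ge N/2$. A shift cannot increase the Gaussian measure of a centered ball. By \eqref{chi}, the probability of \eqref{fit} is therefore at most $\pi_T^{f/2}$, where
\[
\pi_T=\frac{C(N+d_+\log p)}{C_0^2Nm\tau_s^2}\le\vartheta e^{-H}.
\]
The inequality uses $d\le m$ and $\tau_s^2\ge\lam^2e^H$. Here and below, $\vartheta=C/C_0^2$ with $C$ independent of $C_0$, so $\vartheta$ is as small as we wish. Three cases cover all $T$.

(i) Suppose $H\le1$. Since $|T|\le s+q/4\le2s$, there are at most $(ep/s)^{2s}\le e^{2N}$ candidates. Their total probability is at most $e^{2N}\vartheta^{N/4}\le e^{-N}$.

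(ii) Consider the candidates with $m<s/8$. They have $|T\setminus S|\le2m\le s/4$, so their number is at most $2^s(4ep/s)^{s/4}\le e^{NH/4}$. Their total probability is at most $\vartheta^{N/4}\le e^{-N}$.

(iii) Suppose $H>1$ and $m\ge s/8$. Put $\ell=\log(ep/s)\le2\log p$, so that $NH=s(\ell+5)\le6s\ell$. Then $Ns\tau_s^2\ge e^{2H}N\log p/(24\ell)$, which gives the sharper bound
\[
\pi_T\le\vartheta e^{-2H}(1+d_+\ell/N)\le\vartheta\exp(-2H+d_+\ell/N).
\]
There are at most $\binom p{s-d}\le e^{(s-d)\ell+s}$ candidates with a given $d$. As $\pi_T\le1$, we may replace $f$ by $N-1-d_-\in[N/2,N]$. The logarithm of their total probability is at most
\begin{align*}
&(s-d)\ell+s+\tfrac N4\log\vartheta-(N-1-d_-)H+\tfrac12d_+\ell\\
&\qquad\le-4s+d_-\ell+(d_-+1)H+\tfrac N4\log\vartheta .
\end{align*}
For large $a$ and small $c$ we have $(d_-+1)\ell\le N/6$, and hence $(d_-+1)H\le s$. The display is then at most $-N$. Summing over $d$ gives at most $ne^{-N}=o(1)$.

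\emph{Step 2: models near $S$.}
We may now assume that $T=\hS\ne S$ has $m\le q/4$, so $|T\sd S|\le3q/4$. Apply \eqref{land} with $A=S$ and $\eta=0$. Since $F_{\nu_0}(T)\le F_{\nu_0}(S)$,
\[
|T\setminus S|\le3m,\qquad (m-s_-)C_0^2\log p\le N\|\beta_{S\setminus T}\|^2\le6\phi am\log p .
\]
For $C_0^2\ge12\phi a$ this gives $m\le2s_-$. Thus $|T\sd S|\le8s_-$, and the Cauchy--Schwarz inequality gives $\|\beta_{S\setminus T}\|_1\le Cs_-\lam$. \qed

\subsection{Proof of Lemma \ref{step}}
Let $N=n-s_+$, $\lam=\sqrt{\log p/N}$, $W=2w+k_-+1$ and $G=C_0^2/a\ge12\phi^3$. Let $q\le n$ be the largest integer with $q\log(ep/q)\le c_1N$. By \eqref{oct}, the ratio $q/W$ exceeds any prescribed constant once $c$ is small.

For $\nu\ge\nu_0$, let $A^\nu\subseteq S_+$ contain the indices whose rank $t<n$ satisfies $(n-t)\beta_{(t)}^2>G\nu$. Then $A^{\nu_0}=S_+$, and there are at most $n$ distinct sets $A^\nu$. With high probability the event of Lemma \ref{geo} holds for all of them. We show that the algorithm tracks these sets.

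Fix a stage $\nu$, and write $A=A^\nu$ and $n_0=n-|A|$. We use the notation $D,E,I,h,\Delta,\Gamma$ of Lemma \ref{comp}. By the definition of $A$, we have $\Delta\ge G\nu|D|$.

\emph{Step 1: the coefficients outside $A$.}
Let $b=\beta_{J\setminus A}$ and $u^2=2G\nu/n_0$. Then $\|b\|_\infty\le u$. Also $\lam\le u$: this is clear if $A=S_+$, and otherwise $b$ has an entry exceeding $\lam$. Summing over dyadic ranges gives $\|b\|_1\le2wu+k_-\lam\le Wu$.

Split $b$ into blocks of $q$ entries in order of decreasing magnitude. The norms of the blocks sum to at most $\|b\|+\|b\|_1/\sqrt q\le2\sqrt Wu$. By \eqref{g1}, Lemma \ref{comp} applies with
\begin{equation}\label{eta}
\eta^2=8\phi GW\nu .
\end{equation}
At the last stage $\|b\|_1\le k_-u$, so $W$ may be replaced by $k_-$ in \eqref{eta}.

\emph{Step 2: the iterates stay near $A$.}
Suppose that the stage starts at a set $T_0$ with
\begin{equation}\label{start}
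|T_0\sd A|\le LW,\qquad F_\nu(T_0)-F_\nu(A)\le LW\nu ,
\end{equation}
where the constant $L$ is fixed in Step 4. By \eqref{land}, $F_\nu(T)-F_\nu(A)\ge\nu h-4\eta^2$ whenever $h<q$. Each move changes $h$ by one and lowers $F_\nu$ by more than $\nu$. Hence both the distance $h$ of every iterate and the number of moves are at most $(L+32\phi G)W<q-1$. In particular, the caps on the number of moves and on $|T|$ are not reached.

\emph{Step 3: the end of the stage.}
Let $T\ne A$ be the final set of the stage. No addition lowers $R$ by more than $3\nu$, and each deletion raises $R$ by at least $\nu$. We compare single moves with group moves, as in \cite{DK,TZ}. Let $\hat b$ be the least squares coefficient vector on $Tj$. By \eqref{g1},
\begin{align*}
3\nu|D|&\ge\sum_{l\in D}\frac{\langle X_l,P_{Tj}^\perp y\rangle^2}{\|P_{Tj}^\perp X_l\|^2}
\ge\frac{\|X_D^TP_{Tj}^\perp y\|^2}{\phi n_0}\ge\frac{R(T)-R(A\cup T)}{\phi^2},\\
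\nu|E|&\le\sum_{l\in E}\hat b_l^2\|P_{Tj\setminus\{l\}}^\perp X_l\|^2\le\phi n_0\|\hat b_E\|^2\le\phi^2\{R(A\cap T)-R(T)\}.
\end{align*}
The first line and \eqref{cb} give $\Delta/(2\phi)-\Gamma\le3\phi^2\Delta/G\le\Delta/(4\phi)$. Thus $\Delta\le4\phi\Gamma$ and $\nu|D|\le\Gamma$. The second line and \eqref{cc} then give $\nu|E|\le10\phi^4\Gamma$. Hence $\nu h\le11\phi^4\Gamma$. For large $a$ this implies $6C_1h\log p\le\Gamma/2$, so $\Gamma\le4\eta^2$. Using \eqref{cc} once more, we get
\begin{equation}\label{fin}
\max\{\nu h,\ \Delta,\ R(T)-R(A)\}\le C\eta^2 ,
\end{equation}
where $C$ does not depend on $L$. This is trivially true if $T=A$.

\emph{Step 4: induction over the stages.}
Let $A'=A^{\nu/2}$. If ranks $t<t'$ both belong to $A'\setminus A$, then $\beta_{(t)}^2\le G\nu/(n-t)<2\beta_{(t')}^2$. So $|A'\setminus A|\le w$, and \eqref{ca} gives $R(A)-R(A')\le CW\nu$. Together with \eqref{fin}, this yields \eqref{start} at stage $\nu/2$, with a constant that does not depend on $L$. Take $L$ to be that constant.

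To start the induction, note that stages with $\nu\ge\|y\|^2$ leave $T=\emptyset$ unchanged. We may therefore prepend stages until $A^\nu=\emptyset$, where \eqref{start} is trivial.

At the last stage, \eqref{fin} gives $h\le Ck_-$ and $\|\beta_D\|^2\le Ck_-\lam^2$. Thus $\|\beta_{J\setminus\hS}\|_1\le k_-\lam+\sqrt h\,\|\beta_D\|\le Ck_-\lam$. \qed

\subsection{Proof of Theorem \ref{minimax}}
\emph{Upper bounds.}
Since $\tau_s$ increases with $s$, Theorem \ref{main} applies uniformly on $\Xi(s,k,\tau)$ when $\tau\ge C_0\tau_s$. The interval $\hat\beta_j\pm C(n^{-1/2}+k\log p/n)$ then has the required coverage.

For arbitrary $\tau$, suppose first that $(s+1)\log p/n$ is below a small constant. The same argument with $s_-\le s$ gives length $C(n^{-1/2}+s\log p/n)$, and $s\log p/n\le2H_s\le2\sinh H_s$.

Otherwise $H_s\ge c$, so $\sinh H_s\asymp e^{H_s}$. Put $N=n-s$ and $f=N-1$. Let $\widetilde T$ minimize $R$ over sets of size $s$. Then $R(\widetilde T)\le2N$ with high probability. For a fixed $T$ of size $s$, let $\hat b^T$ and $b^T$ be the sample and population least squares coefficients on $Tj$. Let $v$ be the population residual variance, so that $|b_j^T-\beta_j|\le\sqrt{Mv}$. By normal regression theory,
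\[
R(T)=v\chi_f^2,\qquad |\hat b_j^T-\beta_j|\le\sqrt{Mv}\,(1+|g|/\chi_N),
\]
with $\chi_f$, $\chi_N$ and $g\sim N(0,1)$ independent. From \eqref{chi} and $\E|g|^f\le f^{f/2}$ we get $\P(1+|g|/\chi_N>x)\le(C/x)^f$ for all $x>0$. Therefore
\[
\P\big(R(T)\le2N,\ |\hat b_j^T-\beta_j|>x\big)\le(C/\sqrt v)^f(C\sqrt v/x)^f=(C^2/x)^f .
\]
Since $H_s\le s$, we have $\binom ps\le e^{fH_s}$. A union bound with $x=eC^2e^{H_s}$ shows that $\hat b_j^{\widetilde T}\pm x$ covers $\beta_j$ with high probability.

\emph{Lower bounds.}
The term $n^{-1/2}$ is the usual two-point bound in the submodel $\beta_J=0$, $\Sigma=I_p$. For the other terms we hide a sparse confounder, as in \cite{CG}, and truncate the second moment, in the spirit of \cite{RXZ}. The continuous magnitudes in our prior produce the denominator $n-s$ in \eqref{tau}.

\emph{Step 1: two mixtures.}
Let $1\le m\le s$, $b^2=c_2(e^{2H_m}-1)$ and $g=c_3\min(b,1)$, where $c_2,c_3\le1$ are small constants. Draw $u$ from the prior of Lemma \ref{prior}. For each sign, generate the rows $(x,y)$ from
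\[
x_J\sim N(0,I),\qquad x_j\mid x_J\sim N(\pm g\,u^Tx_J,1),\qquad \beta_J=bu,\qquad \beta_j=\mp\theta,\quad \theta=\frac{gb}{1+g^2}.
\]
Condition \ref{c1} holds for small $c_3$, and $\theta\asymp b\min(b,1)\asymp\sinh H_m$. Call the two mixtures over $u$ of the $n$-sample laws $\P_\pm$.

We show below that their total variation distance tends to zero. Any valid interval then contains both $\theta$ and $-\theta$ with $\P_+$-probability at least $1-2\alpha-o(1)$. Its worst-case expected length is thus at least $c\sinh H_m$.

This gives both bounds. If $m=k\ge1$, the parameters lie in $\Xi(s,k,\tau)$ for every $\tau$, and $H_k\ge k\log p/(2n)$. If $m=s$, each nonzero entry of $\beta_J$ is at least $b/(2\sqrt s)\ge c_0\tau_s$ by \eqref{tau}, so the parameters lie in $\Xi(s,0,c_0\tau_s)$.

\emph{Step 2: the second moment.}
For either sign and every $u$, the variables $x_j$ and $y$ are independent centered normals with variances $1+g^2$ and $1+b^2/(1+g^2)$. Let $\P_0$ give them this law and make $x_J\sim N(0,I)$ independent of them. It suffices to compare each mixture with $\P_0$.

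Put $\Lambda^2=1+g^2+b^2$ and $\varrho^2=1-\Lambda^{-2}$. Given $u$ and $(x_j,y)$, the variable $u^Tx_J$ is $N(\varrho V,1-\varrho^2)$. Here $V$ is a standard normal linear function of $(x_j,y)$ that does not depend on $u$. The part of $x_J$ orthogonal to $u$ is unaffected. The likelihood ratio of one row is therefore $\mathcal K_\varrho(V,u^Tx_J)$, where
\[
\mathcal K_t(v,z)=\sum_{i\ge0}t^i\mathrm h_i(v)\mathrm h_i(z),\qquad
\mathcal K_t(v,v)=(1-t^2)^{-1/2}e^{tv^2/(1+t)} .
\]
This is Mehler's formula, with $\mathrm h_i$ the orthonormal Hermite polynomials. For two vectors $u,u'$, the product of the two ratios has $\P_0$-conditional mean $\mathcal K_t(V,V)$ given $V$, where $t=\varrho^2\langle u,u'\rangle\ge0$.

The event $\sum_{i\le n}V_i^2\le2n$ has the same probability under the mixture and under $\P_0$, and this probability tends to one. After truncating to it, we need only prove
\begin{equation}\label{sm}
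\E\Psi\le1+o(1),\qquad \Psi=(1-t^2)^{-n/2}e^{2nt},
\end{equation}
for independent draws $u,u'$. We use $Q,B,\psi,\psi'$ from Lemma \ref{prior}.

\emph{Step 3: small overlaps.}
If $t\le7/8$, then $\Psi\le e^{4nt}\le\exp(16n\varrho^2B/m)$. Since $m/Q\le4p^{2\kappa-1}$,
\begin{equation}\label{small}
\E[\Psi;t\le7/8]\le\exp\Big\{\frac mQe^{16n\varrho^2/m}\Big\}=1+o(1)
\quad\text{if}\quad \frac{16n\varrho^2}m\le\Big(\frac12-\kappa\Big)\log p .
\end{equation}
Let $z=m\log p/n$, so that $z/2\le H_m\le2z/\delta$. We choose a large constant $z_0$ first and a small $c_2$ afterwards.

If $z\le z_0$, then $\varrho^2\le2b^2\le C(z_0)c_2z$. So $t\le7/8$ always, and \eqref{small} proves \eqref{sm}. If $z>z_0$, the hypothesis of \eqref{small} holds because $\varrho\le1$. Moreover $B\le m/2$ implies $t\le7/8$, by \eqref{pr}.

\emph{Step 4: large overlaps.}
It remains to treat $z>z_0$ and $B=m-i$ with $0\le i<m/2$. Put $x_i=\max(\Lambda^{-1},\sqrt{i/m})$. By \eqref{pr},
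\[
1-t^2\ge\max\{\Lambda^{-2},\|u-u'\|^2/2\}\ge\tfrac14\max\{x_i,\|\psi-\psi'\|\}^2 .
\]
Lemma \ref{prior} then gives, with an absolute constant $C$,
\[
\E[\Psi;B=m-i]\le C^nQ^{-(m-i)}x_i^{-(n-m+1)} .
\]
If $i\log Q>n$, then $x_i^{-2}\le m/i\le z'$, where $z'=m\log Q/n\ge z_0/3$. The bound is at most $C^n\exp\{-n(z'-\log z')/2\}\le e^{-n}$.

If $i\log Q\le n$, use $x_i^{-1}\le\Lambda\le\vartheta e^{H_m}$, where now $\vartheta^2=2e^{-z_0}+c_2$. Since $H_m\le m$, we have $e^{(n-m+1)H_m}\le(4e^7Q)^m$. The bound is at most $C^n\vartheta^{\delta n}\le e^{-n}$.

Summing over $i$ proves \eqref{sm}. \qed

\subsection{Proof of Theorem \ref{linear}}
Here $\tau_s=n^{\zeta^*+o(1)}$. The case $\zeta>\zeta^*$ follows from Theorem \ref{main} and the two-point bound.

Let $\zeta<\zeta^*$. The class shrinks as $\zeta$ grows, so we may assume $\zeta>-1/2$. Take $\Sigma=I_p$ and $\beta_J=bu$, where $b=2\sqrt s\,n^\zeta$ and $u$ is drawn from the prior of Lemma \ref{prior} with $m=s$. These parameters lie in $\Xi(s,0,n^\zeta)$ for every $\beta_j$. Suppose a valid interval has expected length at most $L$ on this family, where $L\ge n^{-1/2}$. Its midpoint $\hat\theta$ is within $10L$ of $\beta_j$ with probability at least $0.85$.

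\emph{Step 1: from inference to prediction.}
Suppose we observe $n-1$ rows $Y=Z\beta_J+\eps'$ and an independent $x\sim N(0,I_{p-1})$. Draw $X_j\sim N(0,I_n)$, and draw $V$ uniformly from a long interval. Let $U$ be an orthogonal matrix, determined by $X_j$, with first column $X_j/\|X_j\|$. Set
\[
X_J=U\binom{x^T}{Z},\qquad y=U\binom{\|X_j\|V}{Y}.
\]
With an auxiliary $\eps_1\sim N(0,1)$, these data follow the linear model with noise $U\binom{\eps_1}{\eps'}$ and
\[
\beta_j=V-(x^T\beta_J+\eps_1)/\|X_j\| .
\]
Let the range of $V$ grow, with $n$ fixed. The joint law then approaches, in total variation, one in which $\beta_j$ is independent of the design, the noise and $u$. So for a long enough range, $f(x)=\|X_j\|(V-\hat\theta)$ satisfies
\[
\P\big(|f(x)-x^T\beta_J|\le d_n\big)\ge0.8,\qquad d_n=C\sqrt nL .
\]

\emph{Step 2: from prediction to estimation.}
Let $\mathcal C$ be the set of $v$ with $\P_x(|f(x)-x^Tv|\le d_n)\ge0.6$. It depends only on $(Z,Y,X_j,V)$. By Markov's inequality, $\P(\beta_J\in\mathcal C)\ge1/2$. If $v,v'\in\mathcal C$, then $\P_x(|x^T(v-v')|\le2d_n)\ge0.2$, which forces $\|v-v'\|\le8d_n$.

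\emph{Step 3: counting.}
Compare with the law under which $Y\sim N(0,(1+b^2)I_{n-1})$ is independent of everything else. The likelihood ratio is at most $(1+b^2)^{n/2}\exp\{\|Y\|^2/(2+2b^2)\}$. This is at most $(Cb)^n$ with high probability. Put $\eta=8d_n/b$. Changing measure and using \eqref{pr}, we obtain
\[
\tfrac14\le(Cb)^n\sup_{u'}\P(\|u-u'\|\le\eta)\le(C'b)^nQ^{-s(1-2\eta^2)}\eta^{s-1},
\]
where $u'$ ranges over the support of the prior. If $\eta>1/\log n$, then $d_n\ge n^{\zeta+1/2-o(1)}$. Otherwise, taking logarithms gives
\[
\frac{\log d_n}{\log n}\ge\omega-1-\frac{1-\rho}\rho\Big(\zeta+\frac12\Big)-o(1)=\frac{1-\rho}\rho(\zeta^*-\zeta)-o(1).
\]
In both cases $L\ge n^{-1/2+c}$. \qed

\appendix
\section{Some technical lemmas}
Sparse eigenvalues of order $s$ degenerate when $s\log(p/s)\gg n$. The first lemma gives a substitute that holds near any fixed set.

\begin{lemma}\label{geo}
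There are absolute constants $c_1\le1/128$ and $C_1$ with the following property. Fix $A_0\subseteq J$, put $n_0=n-|A_0|$, and let $1\le q\le n$ be an integer with $q\log(ep/q)\le c_1n_0$. Fix $\eps$ with $\sigma_n\le2$. With probability at least $1-Cp^{-2}$, we have $\|P_{A_0}^\perp\eps\|^2\le8n_0$ and
\begin{gather}
n_0\|v\|^2/\phi\le\|P_A^\perp X_Bv\|^2\le\phi n_0\|v\|^2\quad\text{for all }v,\label{g1}\\
\|(P_{A\cup B}-P_A)\eps\|^2\le C_1(|A\sd A_0|+|B|)\log p,\label{g2}
\end{gather}
for all disjoint $A,B\subseteq\{1,\dots,p\}$ with $|A\sd A_0|\le q$ and $1\le|B|\le q$.
\end{lemma}
\begin{proof}
The hypothesis implies $\max(q,\log p)\le c_1n_0$. For fixed $A,B$, the matrix $X_B^TP_A^\perp X_B$ is Wishart with $n-|A|$ degrees of freedom. Its scale matrix is a conditional covariance, with eigenvalues in $[1/M,M]$.

The singular values of an $f\times d$ standard Gaussian matrix lie in $\sqrt f\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{V10}. Take $t=\sqrt{n_0}/4$. There are at most $(ep/q)^{2q}\le e^{2c_1n_0}$ pairs $(A,B)$, so a union bound proves \eqref{g1}.

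If $P$ projects onto a uniformly distributed $d$-dimensional subspace, concentration on the sphere \cite[Section 5.3]{V18} gives
\begin{equation}\label{levy}
\P\{\|P\eps\|>\sigma_n(\sqrt d+t)\}\le2e^{-ct^2}.
\end{equation}
By rotation invariance, this applies to $P_{A_0}^\perp$ and to $P_{A\cup B}-P_A$. For the former, take $t=0.4\sqrt{n_0}$. For the latter, take $t^2=Ch\log p$ and sum over the at most $(2p)^h$ pairs with $|A\sd A_0|+|B|=h$.
\end{proof}

\begin{lemma}\label{comp}
Suppose the event of Lemma \ref{geo} holds with center $A\subseteq J$ and $n_0=n-|A|$. Let $T\subseteq J$ satisfy $1\le h=|T\sd A|<q$. Put $D=A\setminus T$, $E=T\setminus A$ and $I=(A\cap T)j$. Let
\[
\eta\ge\|P_I^\perp X_{J\setminus A}\beta_{J\setminus A}\|,\qquad \Delta=n_0\|\beta_D\|^2,\qquad \Gamma=2\eta^2+6C_1h\log p .
\]
Then, for $\nu\ge12C_1\log p$,
\begin{align}
R(A)-R(A\cup T)&\le\Gamma,\label{ca}\\
R(T)-R(A\cup T)&\ge\Delta/(2\phi)-\Gamma,\label{cb}\\
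R(A\cap T)-R(A\cup T)&\le2\phi\Delta+2\Gamma,\label{cc}\\
F_\nu(T)-F_\nu(A)&\ge\Delta/(2\phi)+\nu|E|-3\nu|D|-4\eta^2.\label{land}
\end{align}
\end{lemma}
\begin{proof}
Let $\xi=X_{J\setminus A}\beta_{J\setminus A}+\eps$. By \eqref{g2}, $\|(P_{(A\cup T)j}-P_I)\xi\|^2\le\Gamma$. Each left side in \eqref{ca}--\eqref{cc} equals $\|Py\|^2$, for a projection $P$ whose range lies in that of $P_{(A\cup T)j}-P_I$. In the three cases, $Py-P\xi$ equals $0$, $P_{Tj}^\perp X_D\beta_D$ and $P_I^\perp X_D\beta_D$ respectively. The three bounds now follow from \eqref{g1}. Subtracting \eqref{ca} from \eqref{cb} and using $2\Gamma\le4\eta^2+\nu h$ gives \eqref{land}.
\end{proof}

\begin{lemma}\label{prior}
Let $1\le m<n$, and fix $m$ disjoint blocks in $J$, each of size $Q=\lfloor(p-1)/m\rfloor\ge p/(4m)$. Choose one position uniformly in each block, independently. Fill these positions with the entries of $\psi=\tilde\psi/\|\tilde\psi\|$, where $\tilde\psi$ is independent and uniform on $[1,2]^m$. Call the resulting unit vector $u$. Its nonzero entries lie in $[1/(2\sqrt m),2/\sqrt m]$.

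Fix another such vector $u'$, with entries $\psi'$, and let $B$ count the positions common to $u$ and $u'$. Then $B\sim\mathrm{Bin}(m,1/Q)$ is independent of $\psi$, and for all $x>0$,
\begin{equation}\label{pr}
\begin{gathered}
0\le\langle u,u'\rangle\le\frac{4B}m,\qquad
\|u-u'\|^2\ge\max\Big\{\frac{m-B}{2m},\|\psi-\psi'\|^2\Big\},\\
\P(\|\psi-\psi'\|\le x)\le C^mx^{m-1},\qquad
\E\max\{x,\|\psi-\psi'\|\}^{-n}\le C^mx^{-(n-m+1)} .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The first line follows block by block. If $\|\psi-\psi'\|\le x$, then $\tilde\psi$ lies in a cylinder with axis $\psi'$, height $2\sqrt m$ and radius $2\sqrt m\,x$. The unit ball of $\mathbb R^{m-1}$ has volume at most $(C/\sqrt m)^{m-1}$, so the cylinder has volume at most $C^mx^{m-1}$. The expectation is then at most $\sum_{i\ge0}(2^ix)^{-n}C^m(2^{i+1}x)^{m-1}$. This is a geometric series with ratio at most $1/2$, which gives the last bound.
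\end{proof}

\end{document}
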